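# The Memory Cost of Beliefs on Beliefs in Dynamic Games with Dependent Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite dynamic games in which actions are public and a static hidden state with $n$ values is observed through conditionally independent private signals. Heydaribeni and Anastasopoulos summarize the histories of such games by a private belief and a public belief on private beliefs. We determine, up to logarithmic factors, how small any recursively updated summary can be in the worst case. Fix $n\ge2$ and the number of players, and let rewards be nonnegative with stage maxima summing to at most one. We construct two-player constant-sum games, with action-dependent signals, in which every $\varepsilon$-Nash equilibrium needs $\Omega(\varepsilon^{-(n-1)/2})$ bits of memory. Conversely, every Nash equilibrium payoff of a $T$-stage game is approximated by an $\varepsilon$-Nash equilibrium with $\varepsilon^{-(n-1)/2}\operatorname{polylog}(T/\varepsilon)$ public bits and $O(\log(T/\varepsilon))$ private bits, whatever the numbers of actions and signals. These equilibria are ex ante. Their update rules depend on time, the private ones are randomized, and we do not claim that they can be computed efficiently.

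## I. Introduction

In a dynamic game with asymmetric information, histories grow with time and one would like to replace them by summaries. Heydaribeni and Anastasopoulos [1] found such a summary for games with public actions, a static hidden state $V$, and private signals that are independent given $V$. Player $i$ keeps her private belief $\xi^i_t$ on $V$. All players also keep the laws $\pi^j_t(\xi^j_t\mid v)$ of the private beliefs, given the state and the past actions. No further level of beliefs is needed.

In the linear quadratic Gaussian (LQG) case of [1], this summary has a fixed number of parameters. In general, however, $\pi_t$ ranges over an infinite-dimensional set even when $V$ is binary. This leaves two questions. Can some other summary be much smaller? Is there a finite summary whose size is almost independent of the horizon? Recording the actions takes a number of bits linear in $T$. Rounding private beliefs to accuracy $\varepsilon/T$ at each stage leaves a measure with about $(T/\varepsilon)^{n-1}$ weights.

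In this paper we answer both questions for ex ante $\varepsilon$-Nash equilibria of finite games with normalized total rewards, for fixed $n$ and a fixed number of players.

Our first contribution is a construction (Theorem 1). Every equilibrium payoff can be approximated with $\varepsilon^{-(n-1)/2}\operatorname{polylog}(T/\varepsilon)$ bits. The difficulty is that the summary must be rounded at every stage, and the errors must not add up. We let each player carry a weak fictitious signal that smooths her belief. The large rounding errors are paid from a reserve attached to this signal, and the reserve is bounded over the whole game.

Our second contribution is a lower bound with the same exponent (Theorem 2). It applies to all recursively updated summaries, whether or not they are beliefs. The games use action-dependent signals, as the general model of [1] allows. Thus a belief on a single hidden bit can be written down to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ bits, but equilibrium play can require $\Omega(\varepsilon^{-1/2})$ bits.

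### A. Literature Review

Structured equilibria for independent types were developed in [2], [3], and [1] extends them to dependent types. Exact compression of histories in games is studied in [4]. For approximate compression, [5] bounds the loss of a team in terms of the errors of a given representation. Truncated histories are used in [6], [7], under assumptions that include strategy-independent common beliefs. That assumption fails here, because actions signal private information. We know of no earlier matching bounds on memory for the model of [1].

The exponent $(n-1)/2$ is familiar from the approximation of convex bodies [8], [9], and from quantizing one channel with a small loss of mutual information [10]. Those results concern a single approximation, whereas we must maintain one over many stages and against deviations.

Several ideas in our proofs come from earlier work. We transform one statistical experiment into another as in Le Cam [11], and we keep continuation values in the public state as in [12]. Smoothing a Bellman inequality is a device of Krylov [13]. The small entropy of Gaussian mixtures appears in [14], and the convexity of Gaussian variational objectives in [15]. Lemma 1 uses Dudley's counting argument [8] and resembles the coverings by Macbeath regions in [16]. The reusable fictitious signal is reminiscent of embezzling states [17]. The lower bound embeds the index problem of one-way communication [18].

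Sections II and III give the model and the solution concept. Section IV develops the construction, Section V gives the lower bound, and Section VI concludes. Most proofs are in the appendices.

### B. Notation

We put $d=n-1$ and write $\Delta$ for the probability simplex in $\mathbb R^n$. Products of vectors are coordinatewise. The $\ell_1$ norm of a vector or signed measure is $|\cdot|$, and the Euclidean norm is $\|\cdot\|$. The distance $W_1$ between two laws is the infimum of $\mathbb E|Y-Y'|$ over their couplings. The order $\preceq$ is the positive semidefinite order. The positive constants $c,C$ depend only on $n$ and may change from line to line.

## II. Model

There are $N$ players and $T$ stages. A state $V\in\{1,\dots,n\}$, with $n\ge2$, is drawn once from $Q_V$. At stage $t$, player $i$ privately observes
$$X^i_t\sim Q^i_t(\cdot\mid V,A_{t-1}).$$
Given $(V,A_{t-1})$, these signals are independent of each other and of the past. The players then act simultaneously, and the joint action $A_t$ becomes public. All signal and action sets are finite. This is the finite case of the model in [1], except that we allow kernels and action sets to depend on $t$. The lower bound does not need this freedom.

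Rewards $r^i_t(V,A_t)$ are not observed during play. We normalize them by
$$r^i_t\ge0,\qquad \sum_{t=1}^T\max_{v,a}r^i_t(v,a)\le1 .$$
This covers average, normalized discounted, and terminal rewards. A strategy $g^i$ draws $A^i_t$ from $g^i_t(\cdot\mid x^i_{1:t},a_{1:t-1})$. We write $J^i(g)$ for the expected total reward.

## III. Solution Concept

A profile $g$ is an *$\varepsilon$-Nash equilibrium* if
$$J^i(\tilde g^i,g^{-i})\le J^i(g)+\varepsilon$$
for every player $i$ and every strategy $\tilde g^i$. Deviations may use the whole history. Every perfect Bayesian equilibrium satisfies this condition.

A strategy *uses $B$ bits* if there is a summary $S^i_t\in\{0,1\}^B$ such that
$$S^i_1\sim\phi^i_1(\cdot\mid X^i_1),\qquad A^i_t\sim\psi^i_t(\cdot\mid S^i_t),\qquad S^i_{t+1}\sim\phi^i_{t+1}(\cdot\mid S^i_t,A_t,X^i_{t+1}). \tag{1}$$
A part of the summary is *public* if it is common to all players and is updated deterministically from its previous value and $A_t$. The remaining bits are *private*.

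## IV. Structured $\varepsilon$-Equilibria

Fix $0<\tau\le\eta\le\eta_0$, where $\eta_0$ is sufficiently small in terms of $n$. Errors of order $\tau$ will be incurred at every stage. The remaining errors will total $O(\eta\ln(1/\eta))$ per player.

Put $\ell=1+n\ln(1/\eta)$, so that $\eta\ell\le1$. The symbol $L$ stands for a quantity $\ln^C(1/\tau)$ and may grow from one occurrence to the next.

### A. Belief Compression

A *menu* is a function $\Phi(y)=\max_{k\in\mathcal K}\langle k,y\rangle$ on $\mathbb R^n$, where $\mathcal K\subset[-1,1]^n$ is finite. It is the value of a decision problem at an unnormalized belief $y$. Menus are convex, positively homogeneous, and $1$-Lipschitz in $\ell_1$.

A *label* is a positive definite $n\times n$ matrix $\Sigma$ with diagonal entries at most one. Define
$$Y_\Sigma\sim\mathcal N(\mathbf 1,\Sigma),\qquad b(\Sigma)=-\tfrac12\ln\det\Sigma\ge0 .$$
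We think of $Y_\Sigma$ as the likelihood vector of an additional signal. For $\lambda\ge0$, let
$$F_\Phi(\lambda,\Sigma)=\mathbb E\,\Phi(\lambda Y_\Sigma)+\eta\, b(\Sigma)|\lambda|,\qquad \Psi_\Phi(\lambda)=\min_\Sigma F_\Phi(\lambda,\Sigma).$$
The minimum exists because the sublevel sets of $b$ are compact. Jensen's inequality and the choice $\Sigma=\eta^2I$ give
$$\Phi(\lambda)\le\Psi_\Phi(\lambda)\le\Phi(\lambda)+\eta\ell|\lambda| . \tag{2}$$
Both $F_\Phi(\cdot,\Sigma)$ and $\Psi_\Phi$ are positively homogeneous. They are $2$-Lipschitz on $\Delta$, since $\mathbb E|Y_{\Sigma,v}|\le2$.

Let $\Delta^\circ=\{\lambda\in\Delta:\min_v\lambda_v\ge\tau^3\}$. For $\lambda\in\Delta$, put $\lambda^\circ=(1-n\tau^3)\lambda+\tau^3\mathbf 1\in\Delta^\circ$. A pair $(\lambda,\Sigma)$ is *good for* $\Phi$ if
$$\lambda\in\Delta^\circ\quad\text{and}\quad F_\Phi(\lambda,\Sigma)\le\Psi_\Phi(\lambda)+\eta .$$
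By (2), a good pair has $b(\Sigma)\le\ell+1$. The *Gaussian of the pair* is the law $\mathcal N(\lambda,\Gamma)$ of $\lambda Y_\Sigma$.

**Lemma 1.** The good pairs of a menu can be divided into at most $\eta^{-d/2}L$ groups so that any two Gaussians $\mathcal N(\lambda,\Gamma)$ and $\mathcal N(\lambda',\Gamma')$ in one group satisfy
$$C^{-1}\Gamma\preceq\Gamma'\preceq C\Gamma,\qquad \|\Gamma^{-1/2}(\lambda'-\lambda)\|\le L .$$

*Proof:* See Appendix A.

**Lemma 2.** There are codes of $\eta^{-d/2}L$ bits with the following properties.

(a) Every menu has a code. If $\Phi$ and $\Phi'$ have the same code, then $|\Psi_\Phi-\Psi_{\Phi'}|\le\tau$ on $\Delta$.

(b) Every finite mixture of Gaussians of pairs that are good for one menu has a code. Two such mixtures with the same code, possibly coming from different menus, are within $\tau^3$ in $W_1$.

*Proof:* See Appendix B.

### B. Belief Update

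We first make the additional signals finite. Let $\tilde Z$ be a standard Gaussian vector whose coordinates are clipped to $[-1/\tau,1/\tau]$ and rounded toward zero on a fine grid. Put $\tilde Y_\Sigma=\mathbf 1+\Sigma^{1/2}\tilde Z$. Then
$$\mathbb E\tilde Y_\Sigma=\mathbf 1,\qquad \mathbb E|\tilde Y_{\Sigma,v}-1|\le\sqrt{\Sigma_{vv}},\qquad W_1(\tilde Y_\Sigma,Y_\Sigma)\le\tau^3 .$$
Choose a finite set of labels $\mathcal L\subset\{b\le\ell\}$ that contains $\eta^2I$. By compactness and equicontinuity, we can take it so dense that $\min_{\Sigma\in\mathcal L}F_\Phi(\lambda,\Sigma)\le\Psi_\Phi(\lambda)+\tau^3$ for all menus and all $\lambda\in\Delta$.

A *labelled experiment* $\mathcal E=(\pi,\kappa)$ consists of laws $\pi(x\mid v)$ on a finite set and a kernel $\kappa(\Sigma\mid x)$ into $\mathcal L$. For each $v$, it defines a signed measure on triples $\omega=(x,\Sigma,y)$ and a *reserve*:
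$$\mathcal E_v(\omega)=\pi(x\mid v)\,\kappa(\Sigma\mid x)\,y_v\,\mathbb P(\tilde Y_\Sigma=y),\qquad \beta_v=\eta\sum_{x,\Sigma}\pi(x\mid v)\kappa(\Sigma\mid x)b(\Sigma).$$
We have $|\mathcal E_v|\le2$ and $0\le\beta_v\le1$, and the $x$-marginal of $\mathcal E_v$ is $\pi(\cdot\mid v)$. Signed measures occur only in the analysis. The players will apply ordinary Markov kernels.

For a prior $w\in\Delta$, put
$$p(x)=\sum_vw_v\pi(x\mid v),\qquad \lambda_v(x)=w_v\pi(x\mid v)/p(x). \tag{3}$$
We call $\mathcal E$ *simple* if there are a prior with $\min_vw_v\ge\tau$ and a menu $\Phi$ such that $(\lambda(x)^\circ,\Sigma)$ is good for $\Phi$ whenever $p(x)\kappa(\Sigma\mid x)>0$.

The next lemma shows that the reserve pays for making an experiment simple, in every state at once.

**Lemma 3.** For every $\mathcal E=(\pi,\kappa)$ there are a simple $\mathcal E'=(\pi,\kappa')$ and a Markov kernel $\mathsf M$ such that
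$$|\mathcal E_v\mathsf M-\mathcal E'_v|\le\beta_v-\beta'_v+2n\tau\qquad\text{for all }v .$$

*Proof:* See Appendix C.

**Lemma 4.** Simple experiments have codes of $\eta^{-d/2}L$ bits with the following property. If $\mathcal E$ and $\mathcal E'$ have the same code, there is a Markov kernel $\mathsf M$ with $|\mathcal E_v\mathsf M-\mathcal E'_v|\le\tau$ for all $v$. This kernel first produces an index of $C\ln(1/\tau)$ bits and then applies a randomized decoder that depends only on $\mathcal E'$.

*Proof:* See Appendix D.

### C. Equilibrium Strategies

**Theorem 1.** Let $g$ be a Nash equilibrium of a game in Section II, and let $0<\varepsilon\le1/2$. There is an $\varepsilon$-Nash equilibrium $\hat g$ with $|J^i(\hat g)-J^i(g)|\le\varepsilon$ for all $i$ that uses at most
$$CN\,(N/\varepsilon)^{(n-1)/2}\,\ln^C(2NT/\varepsilon)$$
public bits and at most $C\ln(2NT/\varepsilon)$ private bits per player.

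*Proof:* See Appendix E.

### D. Discussion

The summary has the same division as in [1]. The private index is a rounded belief, and the public part describes the laws of the private beliefs given $V$. Our public part also describes continuation values, which is what allows every equilibrium payoff to be approximated. We do not claim sequential rationality at every history.

Some dependence on $T$ is necessary even with one player. Distinguishing coins of bias $\frac12\pm\Theta(T^{-1/2})$ from $T$ tosses requires $\Omega(\log T)$ bits [19].

## V. Lower Bound

We now construct a game in which player 2 must remember the fine structure of the law of player 1's belief. Let $\nu$ be a large integer, and put
$$m=\nu^d,\qquad \theta=\frac1{14n\nu},\qquad \alpha=\frac1{64n}.$$
Let $V$ be uniform, and let $U=(n\mathbf 1\{V=v\}-1)_{v\le d}\in\mathbb R^d$. For $j\in\{1,\dots,\nu\}^d$ and $k\in\{\pm1,\pm2\}$, define $z_{j,k}=\theta(5j+ke_1)$, where $e_1$ is the first unit vector. The points $\pm z_{j,k}$ have *color* $+1$ if $k\in\{1,-2\}$ and color $-1$ otherwise. Other points have no color.

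Divide the $m$ indices $j$ into $R$ equal blocks, where $R=1$ or $R=m$. Player 2 receives no signals. The game has $R+2$ stages.

1. At stage $t\le R$, player 1 chooses a sign $\sigma_j$ for each $j$ in block $t$. In state $v$ she then observes $x\in\mathbb R^d$ with probability $(1+x_v)P_t(x)$, where $x_n=-\sum_{u\le d}x_u$. The law $P_t$ gives $0$ with probability $1-\alpha/R$. Otherwise it gives $\pm z_{j,k}$, with a fair sign, with $j$ uniform in the block, and with $k$ equal to $\sigma_j$ or $-2\sigma_j$ with probabilities $2/3$ and $1/3$.

2. At stage $R+1$, she reports $\bar z\in5\theta\mathbb Z^d\cap[-n,n]^d$ and pays $\|\bar z-U\|^2$ to player 2.

3. At stage $R+2$, she reports $\hat z\in\theta\mathbb Z^d\cap[-n,n]^d$ while player 2 guesses a color. She pays $\|\hat z-U\|^2$, plus $\theta^2$ if $\hat z$ has the guessed color.

The signal kernels are valid because $P_t$ is symmetric and $|x_v|\le1/2$ for all $v\le n$. The payments are bounded in terms of $n$, so they can be normalized as in Section II.

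**Theorem 2.** For every $n\ge2$ and every sufficiently small $\varepsilon$, there is a two-player constant-sum game, with time-invariant action sets and kernels, in which player 2 needs at least
$$c\,\varepsilon^{-(n-1)/2}$$
bits in every $\varepsilon$-Nash equilibrium. The game can be chosen with $T=3$. Alternatively, its horizon and its numbers of actions and signals can all be $O(\varepsilon^{-(n-1)/2})$.

*Proof:* See Appendix F.

In the second version, the required memory is linear in the horizon. The first version has exponentially many actions. It shows that the LQG reduction of [1] to a fixed number of real parameters has no uniformly Lipschitz counterpart for finite games, even when $V$ is binary.

**Corollary 1.** Consider the three-stage game of Theorem 2 for accuracy $3\varepsilon$. Suppose that in an $\varepsilon$-Nash equilibrium player 2 uses a deterministically updated summary in $[0,1]^D$. Suppose also that his update maps and action distributions are $K$-Lipschitz in the summary, where $K\ge2$, summaries carry the maximum norm, and distributions carry the $\ell_1$ norm. Then
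$$D\ge c\,\varepsilon^{-(n-1)/2}/\ln(K/\varepsilon).$$

*Proof:* Round the summary to a grid of mesh $\varepsilon/(6K^3)$ at each stage. Along any history, the three action distributions change by at most $\varepsilon$ in total. Payoffs therefore change by at most $\varepsilon$ against every strategy of player 1. The new profile is a $3\varepsilon$-Nash equilibrium in which player 2 uses $CD\ln(K/\varepsilon)$ bits, so Theorem 2 applies. ∎

## VI. Conclusion

For fixed $n\ge2$ and $N\ge2$, the worst-case memory needed for an $\varepsilon$-Nash equilibrium in the finite model of [1] is $\varepsilon^{-(n-1)/2}$ bits, up to factors polylogarithmic in $T/\varepsilon$. The summary can thus be made almost independent of the horizon, but in the worst case it remains exponentially longer than a first-order belief of the same accuracy. The exact logarithmic factors and the dependence on $N$ remain open, as does the optimal exponent when signals do not depend on actions.

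## Appendix A: Proof of Lemma 1

Fix $\Phi$. Call a positive semidefinite matrix $\Gamma$ *feasible at* $\lambda\in\Delta^\circ$ if $\Gamma_{vv}\le\lambda_v^2$ for all $v$. Define
$$u(\lambda,\Gamma)=\mathbb E\,\Phi(\mathcal N(\lambda,\Gamma))-\Phi(\lambda)\ge0,\qquad G(\lambda,\Gamma)=\Phi(\lambda)+u(\lambda,\Gamma)-\tfrac\eta2\ln\det\Gamma .$$
If $\Gamma$ is the covariance of $\lambda Y_\Sigma$, then $G(\lambda,\Gamma)=F_\Phi(\lambda,\Sigma)-\eta\sum_v\ln\lambda_v$. The minimum of $G$ over feasible $\Gamma$ is therefore
$$\Xi(\lambda)=\Psi_\Phi(\lambda)-\eta\sum_v\ln\lambda_v ,$$
and good pairs satisfy $G\le\Xi+\eta$.

*Step 1: Nearly optimal covariances are nearly largest.* Let $\Gamma$ and $\Gamma''$ be feasible at $\lambda$. We claim that
$$G(\lambda,\Gamma)\le\Xi(\lambda)+C\eta\ \text{ and }\ u(\lambda,\Gamma'')\le C\eta\quad\Longrightarrow\quad\Gamma''\preceq C\Gamma . \tag{4}$$
The average of independent samples of $\mathcal N(\lambda,\Gamma)$ and $\mathcal N(\lambda,\Gamma'')$ has the feasible covariance $(\Gamma+\Gamma'')/4$. By convexity, its value of $u$ is at most $\frac12u(\lambda,\Gamma)+\frac12u(\lambda,\Gamma'')\le u(\lambda,\Gamma)+C\eta$. Near optimality of $\Gamma$ now gives $\det(\Gamma+\Gamma'')\le C\det\Gamma$. This bounds every eigenvalue of $\Gamma^{-1/2}\Gamma''\Gamma^{-1/2}$ and proves (4).

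*Step 2: Midpoints.* Let $\Gamma,\Gamma'$ be positive definite and feasible at $\lambda,\lambda'$. Write $\Gamma=AA^\top$ and $\Gamma'=AD^2A^\top$, where $D$ is diagonal with entries $D_k>0$. For one standard Gaussian vector $Z$, the average of $\lambda+AZ$ and $\lambda'+ADZ$ has law $\mathcal N(\bar\lambda,\bar\Gamma)$, where
$$\bar\lambda=\tfrac12(\lambda+\lambda'),\qquad \bar\Gamma=\tfrac14A(I+D)^2A^\top .$$
The triangle inequality for standard deviations shows that $\bar\Gamma$ is feasible at $\bar\lambda$. Convexity of $\Phi$ gives
$$G(\bar\lambda,\bar\Gamma)\le\frac{G(\lambda,\Gamma)+G(\lambda',\Gamma')}2-\eta\sum_k\ln\frac{1+D_k}{2\sqrt{D_k}} . \tag{5}$$
Each logarithm is nonnegative. Hence the continuous function $\Xi$ is convex.

*Step 3: The groups.* Cover $\Delta^\circ$ by $L$ closed convex pieces, on each of which every coordinate varies by a factor of at most two. On a piece $P$ we have $|\Xi(\lambda)-\Xi(\lambda')|\le2|\lambda-\lambda'|+n\eta$. Consequently
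$$f(x)=\min_{\lambda\in P}\{\Xi(\lambda)+2|x-\lambda|\}$$
satisfies $\Xi-n\eta\le f\le\Xi$ on $P$. It is convex and $2$-Lipschitz on the $d$-dimensional affine hull of $\Delta$.

Choose subgradients $\zeta(\lambda)$ of $f$ parallel to this hull. They are bounded by $C$. Partition the hull into cubes of side $\sqrt\eta$, and group the good pairs with $\lambda\in P$ by the cube containing $\lambda+\zeta(\lambda)$. This gives at most $C\eta^{-d/2}$ groups per piece.

For two members of one group, the subgradient inequalities give
$$\frac{f(\lambda)+f(\lambda')}2-f(\bar\lambda)\le\tfrac14\langle\zeta-\zeta',\lambda-\lambda'\rangle\le\tfrac1{16}\|\lambda+\zeta-\lambda'-\zeta'\|^2\le C\eta .$$
Therefore
$$\tfrac12\big(\Xi(\lambda)+\Xi(\lambda')\big)\le\Xi(\bar\lambda)+C\eta . \tag{6}$$
Combine (5), (6), goodness, and $G(\bar\lambda,\bar\Gamma)\ge\Xi(\bar\lambda)$. The sum of logarithms in (5) is then at most $C$, so $C^{-1}\le D_k\le C$. This proves the comparison of covariances. It also gives $\bar\Gamma\preceq C\Gamma$ and $G(\bar\lambda,\bar\Gamma)\le\Xi(\bar\lambda)+C\eta$.

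*Step 4: The means.* Put $e=(\lambda'-\lambda)/2$ and
$$\varphi(s)=\Phi(\bar\lambda+se)+\Phi(\bar\lambda-se)-2\Phi(\bar\lambda).$$
By (2), the function $\Xi-\Phi$ varies by at most $C\eta\ell$ on $P$. Hence (6) gives $\varphi(1)\le C\eta\ell$. Since $\varphi$ is even and convex with $\varphi(0)=0$, we get $\varphi(s)\le C\eta\ell|s|$ for $|s|\le1$. Also $\varphi(s)\le2|s|$ for all $s$. With $s\sim\mathcal N(0,\ell^{-2})$, it follows that
$$u(\bar\lambda,ee^\top/\ell^2)=\tfrac12\mathbb E\varphi(s)\le C\eta+\exp(-\ell^2/2)\le C\eta .$$
The matrix $ee^\top/\ell^2$ is feasible at $\bar\lambda$, because $|e_v|\le\bar\lambda_v$. By (4), $ee^\top\preceq C\ell^2\bar\Gamma\preceq C\ell^2\Gamma$. This is the required bound on the means. ∎

## Appendix B: Proof of Lemma 2

Fix a menu and its groups. The covariance $\Gamma$ of a good pair has eigenvalues in $[\tau^C,n]$, because $\Sigma\preceq nI$, $\det\Sigma\ge e^{-2\ell-2}$, and $\tau^3\le\lambda_v\le1$. We can therefore round one member of each group to a *base* $(\lambda_0,\Gamma_0)$ of $L$ bits, so that the inequalities of Lemma 1 hold between the base and every member.

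Use the coordinates $z$ defined by $y=\lambda_0+\Gamma_0^{1/2}z$, and note that $|y|\le C(1+\|z\|)$. In these coordinates, each Gaussian of the group has mean of norm at most $L$ and covariance between $C^{-1}I$ and $CI$. Its density is $e^{-P(z)}$, where $P$ is quadratic with coefficients bounded by $L$.

Outside a ball $\mathcal B$ of radius $L$, the integral of $|y|e^{-P}$ is at most $\tau^4/2$. On $\mathcal B$ we have $|P|\le L$. Truncating the exponential series after $L$ terms therefore gives a polynomial $\Pi$ with
$$\int|y|\,\big|e^{-P(z)}-\Pi(z)\mathbf 1_{\mathcal B}(z)\big|\,dz\le\tau^4 . \tag{7}$$
The degree of $\Pi$ is at most $L$, and its coefficients are at most $e^L$ in absolute value. The ball and the degree depend only on $n$ and $\tau$. There are at most $L$ monomials up to this degree.

*(a)* For each group, record its base and the integrals over $\mathcal B$ of $\Phi(y)$ times each monomial. These integrals are bounded by $e^L$. Rounding them to precision $e^{-L}$ takes $L$ bits per group and determines every integral $\int_{\mathcal B}\Phi\Pi$ within $\tau^4$.

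Suppose that $\Phi'$ has the same code. Both menus are bounded in absolute value by $|y|$. By (7), $|F_\Phi-F_{\Phi'}|\le3\tau^4$ at every pair that is good for $\Phi$. Taking a minimizing label gives $\Psi_{\Phi'}\le\Psi_\Phi+3\tau^4$ on $\Delta^\circ$. Symmetry and the Lipschitz bound give $|\Psi_\Phi-\Psi_{\Phi'}|\le C\tau^3\le\tau$ on $\Delta$.

*(b)* For each group, record its base and the sum of the polynomials $\Pi$ of its components, multiplied by their mixture weights. Round the coefficients to precision $e^{-L}$. By (7), two mixtures $\mu,\mu'$ with the same code satisfy
$$\int|y|\,d|\mu-\mu'|\le3\tau^4\le\tau^3 .$$
This integral bounds $W_1(\mu,\mu')$. To see this, leave the common mass in place and use $|y-y'|\le|y|+|y'|$ on the rest. ∎

## Appendix C: Proof of Lemma 3

Consider an auxiliary zero-sum game. The minimizer chooses $(\kappa',\mathsf M)$. The maximizer chooses $w\in\Delta$ with $\min_vw_v\ge\tau$, and functions $\gamma_v$ on triples with $|\gamma_v(\omega)|\le w_v$. The payoff is
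$$\sum_{v,\omega}\gamma_v(\omega)\,(\mathcal E'_v-\mathcal E_v\mathsf M)(\omega)+\sum_vw_v(\beta'_v-\beta_v).$$
It is affine in each player's choice and both strategy sets are polytopes, so there is a saddle point. The value is at most zero, as the choice $\kappa'=\kappa$ with the identity kernel shows. Fix a saddle point.

Put $\delta_v=|\mathcal E'_v-\mathcal E_v\mathsf M|+\beta'_v-\beta_v\ge-1$. Maximizing over $\gamma$ shows that $\sum_v\tilde w_v\delta_v\le0$ for every admissible prior $\tilde w$. Giving weight $\tau$ to each state other than $v$ yields $\delta_v\le2n\tau$. This is the stated inequality.

It remains to show that $\mathcal E'$ is simple. Write $\gamma(\omega)=w\,k(\omega)$. Let $\mathcal K\subset[-1,1]^n$ be the range of $k$, and let $\Phi$ be its menu. Replace each $k(x,\Sigma,y)$ by an element of $\mathcal K$ that attains $\Phi(w\,\pi(x\mid\cdot)\,y)$.

For every $\kappa'$, this does not decrease the term containing $\mathcal E'$. The maximum over $\mathsf M$ of the subtracted term is
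$$\sum_\omega\ \max_{k'\in\operatorname{range}k}\ \sum_vk'_vw_v\mathcal E_v(\omega),$$
which does not increase. The modified strategy of the maximizer is therefore still optimal, and our fixed $(\kappa',\mathsf M)$ is a best response to it. In the notation (3), this means that $\kappa'$ minimizes
$$\sum_{x:\,p(x)>0}p(x)\sum_{\Sigma\in\mathcal L}\kappa'(\Sigma\mid x)\big[\mathbb E\,\Phi(\lambda(x)\tilde Y_\Sigma)+\eta\, b(\Sigma)\big].$$
So every label used at $x$ minimizes the bracket over $\mathcal L$.

Replacing $\tilde Y_\Sigma$ by $Y_\Sigma$, the set $\mathcal L$ by all labels, and $\lambda(x)$ by $\lambda(x)^\circ$ costs at most $C\tau^3\le\eta$. The resulting pairs are thus good for $\Phi$. ∎

## Appendix D: Proof of Lemma 4

For each simple experiment, fix a prior and a menu as in the definition, and put
$$P(\omega)=p(x)\kappa(\Sigma\mid x)\mathbb P(\tilde Y_\Sigma=y),\qquad \xi(\omega)=\lambda(x)y .$$
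Then $P$ is a probability law, $w_v\mathcal E_v=\xi_vP$, and $\mathbb E_P\xi=w$. The law of $\xi$ is within $C\tau^3$ in $W_1$ of a mixture covered by Lemma 2(b). We give $\mathcal E$ the code of that mixture.

If $\mathcal E'$ has the same code, there is a coupling of $P$ and $P'$ with $\mathbb E|\xi-\xi'|\le C\tau^3$. Given $\omega$, draw $\omega'$ from this coupling and retain only the grid cube of side $\tau^3$ that contains $\xi'$. Since $|\xi'|\le C/\tau$, the cube has an index of $C\ln(1/\tau)$ bits. The decoder redraws $\omega'$ from $P'$ conditioned on the cube. On null sets, these rules are arbitrary.

The composite kernel $\mathsf M$ again couples $P$ and $P'$ with $\mathbb E|\xi-\xi'|\le C\tau^3$. Hence
$$|w_v\mathcal E_v\mathsf M-w'_v\mathcal E'_v|\le\mathbb E|\xi_v-\xi'_v|\le C\tau^3,\qquad |w_v-w'_v|\le C\tau^3 .$$
Using $|\mathcal E'_v|\le2$ and $w_v\ge\tau$, we obtain $|\mathcal E_v\mathsf M-\mathcal E'_v|\le C\tau^2\le\tau$. ∎

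## Appendix E: Proof of Theorem 1

*Step 1: The original equilibrium.* A *device* is a rule that draws one player's action as a function of $v$ and the past joint actions. Signals are conditionally independent, so we can sum out each player's signals separately. Every strategy thus induces a device, and the law of $(V,A_{1:T})$ is $Q_V$ times the product of the players' devices. This is the factorization behind [1, Lemma 1].

For $g^j$, the device is as follows. Let $h=a_{1:t-1}$ be a public history and $x$ a sequence of $t$ signals. Start from $\pi^j_\emptyset=Q^j_1$, and set
$$q^j_h(a^j\mid v)=\sum_x\pi^j_h(x\mid v)\,g^j_t(a^j\mid x,h),$$
$$q^j_h(a^j\mid v)\,\pi^j_{ha}(x,x'\mid v)=\pi^j_h(x\mid v)\,g^j_t(a^j\mid x,h)\,Q^j_{t+1}(x'\mid v,a). \tag{8}$$
If $q^j_h(a^j\mid v)=0$, choose the law $\pi^j_{ha}(\cdot\mid v)$ arbitrarily. Write $q_h$ and $q_h^{-i}$ for the products over all players and over $j\ne i$.

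Define continuation payoffs and best-response values backward by
$$u^i_h(v)=\sum_aq_h(a\mid v)\big[r^i_t(v,a)+u^i_{ha}(v)\big],$$
$$\Phi^i_h(\lambda)=\max_{a^i}\sum_{a^{-i}}\Big[\langle\lambda_a,r^i_t(\cdot,a)\rangle+\sum_{x'}\Phi^i_{ha}(\lambda_{a,x'})\Big]. \tag{9}$$
Here $\lambda_a=\lambda\,q^{-i}_h(a^{-i}\mid\cdot)$ and $\lambda_{a,x'}=\lambda_a\,Q^i_{t+1}(x'\mid\cdot,a)$. Continuation terms are omitted at $t=T$. We use (9) for all $\lambda\in\mathbb R^n$.

By the normalization of rewards, $u^i_h(v)\in[0,1]$ and $\Phi^i_h$ is a menu. Since $g$ is a Nash equilibrium,
$$J^i(g)=\langle Q_V,u^i_\emptyset\rangle=\sum_x\Phi^i_\emptyset\big(Q_V\,Q^i_1(x\mid\cdot)\big). \tag{10}$$

Write $\Psi^i_h=\Psi_{\Phi^i_h}$. For every $\lambda\ge0$ and every $a^i$, we claim that
$$\Psi^i_h(\lambda)\ge\sum_{a^{-i}}\Big[\langle\lambda_a,r^i_t(\cdot,a)\rangle+\sum_{x'}\Psi^i_{ha}(\lambda_{a,x'})\Big]. \tag{11}$$
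At $t=T$ this follows from (2). For $t<T$, let $\Sigma$ be a minimizing label at $\lambda$. Evaluate (9) at $\lambda Y_\Sigma$, keep the action $a^i$ fixed, and take expectations. The reward terms are unchanged because $\mathbb EY_\Sigma=\mathbf 1$. Now add $\eta b(\Sigma)|\lambda|$ and use $\sum_{a^{-i},x'}|\lambda_{a,x'}|=|\lambda|$. Each continuation term becomes $F_{\Phi^i_{ha}}(\lambda_{a,x'},\Sigma)\ge\Psi^i_{ha}(\lambda_{a,x'})$, which proves (11).

*Step 2: The new strategies.* A public state $s$ at stage $t$ consists of a history $h(s)$ of length $t-1$ and, for each $j$, a simple experiment $\mathcal E^j_s=(\pi^j_{h(s)},\kappa^j_s)$ with reserves $\beta^j_{s,v}$. We construct the states forward in time.

At stage 1, give $\pi^j_\emptyset$ the constant label $\eta^2I$ and apply Lemma 3. This defines the only initial state $s_1$.

For a state $s$ and a joint action $a$, let $\mathcal E^j_{sa}$ have laws $\pi^j_{h(s)a}$ and the inherited labelling $\kappa(\Sigma\mid x,x')=\kappa^j_s(\Sigma\mid x)$. Denote its reserves by $\beta^j_{sa,v}$. Applying Lemma 3 to each $\mathcal E^j_{sa}$ produces a candidate state with history $h(s)a$. The *signature* of the candidate consists of:

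- the codes of its $N$ simple experiments;
- the codes of the $N$ menus $\Phi^i_{h(s)a}$;
- its reserves and the payoffs $u^i_{h(s)a}(v)$, rounded down to multiples of $\tau$.

Keep one candidate per signature as the states of the next stage. The public update sends $(s,a)$ to the retained state $s'$ with the same signature. A state is identified by its signature, which has at most $N\eta^{-d/2}L$ bits.

Composing the kernels of Lemmas 3 and 4 gives a kernel $\mathsf M^j_{sa}$ with
$$|\mathcal E^j_{sa,v}\mathsf M^j_{sa}-\mathcal E^j_{s',v}|\le\beta^j_{sa,v}-\beta^j_{s',v}+C\tau\qquad\text{for all }v. \tag{12}$$

Player $j$ privately stores the index from Lemma 4. In state $s$ she decodes it into $\omega=(x,\Sigma,y)$ and plays according to $g^j_t(\cdot\mid x,h(s))$. She then appends her new signal to $x$ and applies $\mathsf M^j_{sa}$, stopping at the next index. To fit the form (1), she redraws $\omega$ at the update from its conditional law given her summary and her own action. This does not change the law of play.

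At the start, she attaches to her first signal the label $\eta^2I$ and an independent sample of $\tilde Y_{\eta^2I}$. She then applies the kernel of Lemma 3, followed by that of Lemma 4 from $\mathcal E^j_{s_1}$ to itself. This defines $\hat g$.

*Step 3: Errors do not accumulate.* Let $s_t$ be the public state determined by $a_{1:t-1}$. The *ideal device* of player $j$ plays according to $q^j_{h(s_t)}(\cdot\mid v)$.

Fix $j$, $v$, and arbitrary devices for the other players. Let $\mathbb P^*$ be the law of the actions when $j$ uses her ideal device. Let $\mu_t$ be the law of $(A_{1:t-1},\omega_t)$ when she uses $\hat g^j$. Define
$$\mu^*_t(a_{1:t-1},\omega)=\mathbb P^*(a_{1:t-1})\,\mathcal E^j_{s_t,v}(\omega),\qquad e_t=|\mu_t-\mu^*_t| .$$

The law of her initial triple lacks only the factor $y_v$, which causes an error of at most $\mathbb E|\tilde Y_{\eta^2I,v}-1|\le\eta$. The initial label has reserve $\eta n\ln(1/\eta)$. Lemmas 3 and 4 therefore give
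$$e_1+\beta^j_{s_1,v}\le\eta\ell+C\tau .$$

The passage from $\mu_t$ to $\mu_{t+1}$ is a Markov kernel, so it contracts the $\ell_1$ norm of signed measures. By (8), it maps $\mu^*_t$ to the measure with components $\mathbb P^*(a_{1:t})\,\mathcal E^j_{s_ta_t,v}\mathsf M^j_{s_ta_t}$. Thus (12) gives
$$e_{t+1}\le e_t+\mathbb E^*\beta^j_{s_tA_t,v}-\mathbb E^*\beta^j_{s_{t+1},v}+C\tau .$$
Equation (8) also shows that $\sum_{a^j}q^j_{h(s)}(a^j\mid v)\beta^j_{sa,v}=\beta^j_{s,v}$ for every $a^{-j}$. Hence $\mathbb E^*\beta^j_{s_tA_t,v}=\mathbb E^*\beta^j_{s_t,v}$, and the reserves telescope. They are nonnegative, so
$$e_T\le\rho:=\eta\ell+CT\tau .$$
Drawing the last actions is again a Markov kernel. Replacing $\hat g^j$ by the ideal device therefore changes the law of $(V,A_{1:T})$, and every payoff, by at most $\rho$. This holds whatever the other players do.

*Step 4: Payoffs and deviations.* Suppose that all players use ideal devices. Each replacement of $h(s)a$ by $h(s')$ changes $u^i(v)$ by at most $\tau$. Backward induction and (10) show that the payoffs are within $T\tau$ of $J^i(g)$. Replacing the players one at a time gives
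$$|J^i(\hat g)-J^i(g)|\le N\rho+T\tau . \tag{13}$$

Next, let $W_s(\lambda)$ be player $i$'s optimal continuation value against ideal devices, in state $s$ at stage $t$ and at unnormalized belief $\lambda\ge0$. It satisfies (9) with $h=h(s)$ and with $W_{s'}$ as the continuation values. Equal signatures and homogeneity give
$$\Psi^i_{h(s')}(\lambda)\le\Psi^i_{h(s)a}(\lambda)+\tau|\lambda| .$$
By (11) and backward induction,
$$W_s(\lambda)\le\Psi^i_{h(s)}(\lambda)+(T-t)\tau|\lambda| .$$
Together with (2), (10), and Step 3, this shows that every deviation satisfies
$$J^i(\tilde g^i,\hat g^{-i})\le J^i(g)+\eta\ell+T\tau+(N-1)\rho . \tag{14}$$

Finally, take $\eta=c\,\varepsilon/(N\ln(2N/\varepsilon))$ and $\tau=\eta/T$, with $c$ sufficiently small. The errors in (13) and (14) then sum to at most $\varepsilon$. The public length $N\eta^{-d/2}L$ and the private length $C\ln(1/\tau)$ satisfy the stated bounds. ∎

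## Appendix F: Proof of Theorem 2

Let $M$ be player 1's posterior mean of $U$ after her $R$ signals. If all signals are zero, then $M=0$. If exactly one is nonzero, then $M$ equals that signal. The expected total payment is $2\,\mathbb E\|M-U\|^2$ plus the expectation of the *excess*
$$\|\bar z-M\|^2+\|\hat z-M\|^2+\theta^2\mathbf 1\{\hat z\text{ has the guessed color}\}.$$

By the symmetry of $P_t$, the events that signals are nonzero are independent and have probability $\alpha/R$, whatever the state and her choices. A nonzero signal has $|k|=1$ or $2$ with probabilities $2/3$ and $1/3$, so $\mathbb Ek^2=2$. Let $p_1$ and $p_2$ be the probabilities of exactly one and of at least two nonzero signals. Then $p_1\ge\alpha/2$ and $p_2\le\alpha^2/2$.

*Step 1: The signs hardly affect her information.* We claim that there is a number $\Lambda_0$ such that, under every profile,
$$\big|\,2\,\mathbb E\|M-U\|^2-\Lambda_0\big|\le C\theta^3 . \tag{15}$$
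Since $\mathbb E\|M-U\|^2=\mathbb E\|U\|^2-\mathbb E\|M\|^2$, it suffices to consider $\mathbb E\|M\|^2$.

Use the reference law under which each signal is drawn from $P_t$, and append to each signal its $n$th coordinate. Then $\mathbb E\|M\|^2$ is the reference expectation of $H(\prod_t(\mathbf 1+X_t))$, where
$$H(\lambda)=\frac{|\lambda|}n\sum_{v\le d}\Big(\frac{n\lambda_v}{|\lambda|}-1\Big)^2 .$$
On the positive orthant, $H$ is a quadratic form divided by $|\lambda|$. The map $x\mapsto H(\lambda(\mathbf 1+x))$ therefore has third derivatives bounded by $C|\lambda|$ when $\max_v|x_v|\le1/2$.

Replace her signs by $+1$ one stage at a time, starting from stage $R$. The two possible laws of $k$ both have mean $0$ and variance $2$. The product of the other stages' factors has expected norm $n$ under the reference law. Taylor expansion about $\pm5\theta j$ shows that each replacement changes the expectation by at most $C\theta^3\alpha/R$. Summing over the stages proves (15).

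*Step 2: Full memory.* Let player 2 guess $\sigma_j$ whenever $\bar z=\pm5\theta j$. Suppose that the only nonzero signal is $\pm z_{j,k}$.

If $\bar z$ is not the coarse point nearest to $M$, the excess is at least $9\theta^2\ge(k^2+1)\theta^2$. If it is the nearest point, that report costs $k^2\theta^2$ and player 2 guesses the color of $M$. Player 1 then loses at least another $\theta^2$, either through the guess or by reporting $\hat z\ne M$. Player 2 therefore guarantees
$$\Lambda_0+3p_1\theta^2-C\theta^3 . \tag{16}$$

*Step 3: Small memory.* Suppose that player 2 uses $B\le m/6$ bits. Let player 1 choose independent fair signs and report the lattice points nearest to $M$.

Condition on exactly one nonzero signal, and let $J$ be its index. Then $\bar z$ is uniform on the points $\pm5\theta j$ and is independent of $(\sigma,S^2_{R+1})$. The law of the guess depends only on $S^2_{R+1}$ and $\bar z$. Let $\gamma_{s,j}\in[-1,1]$ be the mean guess given $S^2_{R+1}=s$ and $J=j$. The maximal inequality for $2^B$ subgaussian variables gives
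$$\mathbb E[\text{guess}\cdot\sigma_J]\le\frac1m\,\mathbb E\max_s\sum_j\gamma_{s,j}\sigma_j\le\sqrt{\frac{2B\ln2}m}\le\frac12 .$$
So the guess is right with probability at most $3/4$.

With no nonzero signal the excess is zero. With two or more it is at most $8n\theta^2$. The expected payment is thus at most
$$\Lambda_0+\tfrac{11}4p_1\theta^2+8np_2\theta^2+C\theta^3 . \tag{17}$$
Since $p_1/4-8np_2\ge\alpha/16$, the bound (16) exceeds (17) by at least $c\theta^2$ when $\nu$ is large.

*Step 4: Time invariance.* Give player 1 the disjoint union of her stage action sets at every stage. Each action generates the signal law that it has at its own stage, and reports generate the signal $0$. Player 2 always has actions $\pm1$.

An action used at the wrong stage is read as a default, namely all signs $+1$ or the report $0$. It is also fined $C_0/R$, where $C_0\le C$ bounds the total payment without fines. Player 2 uses the same defaults in Step 2.

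Against this strategy, player 1 can imitate any strategy without using wrong actions. She plays the default instead, and continues as though the wrong action had produced the signal $0$. Apart from fines, the two plays can be coupled to give equal payments unless a wrong action produces a nonzero signal. Each wrong action does so with probability at most $\alpha/R$, so its fine covers the possible gain. Thus (16) remains valid. The bound (17) is unchanged.

*Step 5: Conclusion.* The largest stage payments, including fines, sum to at most $C$. After scaling them and adding constants to player 1's rewards, we obtain a constant-sum game satisfying Section II.

In an $\varepsilon$-Nash equilibrium, the expected payment is at least (16) minus $C\varepsilon$, since player 2 could deviate as in Step 2. If he uses at most $m/6$ bits, it is also at most (17) plus $C\varepsilon$, since player 1 could deviate as in Step 3. Together these force $\varepsilon\ge c\theta^2$.

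This is false for $\nu=\lfloor c'\varepsilon^{-1/2}\rfloor$ with a sufficiently small $c'=c'(n)>0$. Player 2 therefore needs more than $m/6\ge c\,\varepsilon^{-d/2}$ bits. The choice $R=1$ gives $T=3$. The choice $R=m$ gives $T=m+2$, with $O(m)$ actions and signals. ∎

## References

[1] N. Heydaribeni and A. Anastasopoulos, "Structured equilibria for dynamic games with asymmetric information and dependent types," arXiv:2009.04253, 2020.

[2] Y. Ouyang, H. Tavafoghi, and D. Teneketzis, "Dynamic games with asymmetric information: Common information based perfect Bayesian equilibria and sequential decomposition," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[3] D. Vasal, A. Sinha, and A. Anastasopoulos, "A systematic process for evaluating structured perfect Bayesian equilibria in dynamic games with asymmetric information," *IEEE Trans. Automatic Control*, vol. 64, 2019.

[4] D. Tang, V. Subramanian, and D. Teneketzis, "Information compression in dynamic games," preprint, 2024.

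[5] H. Kao and V. Subramanian, "Common information based approximate state representations in multi-agent reinforcement learning," in *Proc. AISTATS*, 2022.

[6] X. Liu and K. Zhang, "Partially observable multi-agent reinforcement learning with information sharing," arXiv:2308.08705, 2023.

[7] L. Sang and C. Maheshwari, "Nash approximation gap in truncated infinite-horizon partially observable Markov games," arXiv:2604.05131, 2026.

[8] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approximation Theory*, vol. 10, 1974.

[9] E. M. Bronshtein, "$\varepsilon$-entropy of convex sets and functions," *Siberian Math. J.*, vol. 17, 1976.

[10] A. Kartowsky and I. Tal, "Greedy-merge degrading has optimal power-law," *IEEE Trans. Information Theory*, vol. 65, 2019.

[11] L. Le Cam, "Sufficiency and approximate sufficiency," *Ann. Math. Statist.*, vol. 35, 1964.

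[12] D. Abreu, D. Pearce, and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, vol. 58, 1990.

[13] N. V. Krylov, "On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients," *Probab. Theory Related Fields*, vol. 117, 2000.

[14] S. Ghosal and A. W. van der Vaart, "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities," *Ann. Statist.*, vol. 29, 2001.

[15] E. Challis and D. Barber, "Gaussian Kullback–Leibler approximate inference," *J. Machine Learning Research*, vol. 14, 2013.

[16] S. Arya, G. D. da Fonseca, and D. M. Mount, "On the combinatorial complexity of approximating polytopes," *Discrete Comput. Geom.*, vol. 58, 2017.

[17] W. van Dam and P. Hayden, "Universal entanglement transformations without communication," *Phys. Rev. A*, vol. 67, 2003.

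[18] I. Kremer, N. Nisan, and D. Ron, "On randomized one-round communication complexity," *Computational Complexity*, vol. 8, 1999.

[19] M. Braverman, S. Garg, and O. Zamir, "Tight space complexity of the coin problem," in *Proc. IEEE FOCS*, 2021.
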